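# The worst-case cost of restarted fictitious play for discretized deterministic mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite games by which Gianatti, Silva and Zorkot approximate deterministic mean field games, and the restarted fictitious play method with which they solve them. Assume that the couplings are monotone and Lipschitz and that the discretization parameters lie in the range of their convergence theorem. We prove that the restarted method converges linearly, each digit of accuracy costing at most $e^{C/\varepsilon}$ iterations, where $\varepsilon$ is the entropy parameter. Two one-dimensional games with analytic costs and a Dirac initial distribution show that the exponential cannot be removed. In the first, the worst-case cost of a digit is $e^{(\pi/4+o(1))/\varepsilon}$, and no choice of restart times lowers this exponent. The second is a potential game with quartic costs and a Gaussian terminal coupling. Under a slightly stronger mesh condition, its most expensive digit, for the worst initial guess, costs $2^{(1+o(1))\lambda}$ iterations, where $\lambda$ is an eigenvalue of order $1/\varepsilon$.

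**AMS subject classification:** 91A16, 49N80, 91A26, 65Y20.

## 1. Introduction

Mean field games (MFGs), which go back to Lasry and Lions [13] and to Huang, Malhamé and Caines [12], model competition among a very large number of similar agents. When the dynamics are deterministic, an equilibrium can be viewed as a probability measure on trajectories that charges only optimal responses to its own time marginals.

Hadikhanloo and Silva [10] approximate such equilibria by those of a finite MFG, in discrete time and space, with an entropy penalty of weight $\varepsilon$. Gianatti and Silva [8] extend the construction to control-affine dynamics, and Gianatti, Silva and Zorkot [9] to costs of polynomial growth. The convergence theorem of [9] requires $\varepsilon=o(\Delta t/|\log\Delta x|)$, so it matters how the cost of solving the finite game depends on $\varepsilon$.

For monotone couplings the finite game is solved by fictitious play [5, 10], in which the initial guess keeps the weight $1/n$ at iteration $n$. To remove this memory, the method is restarted in [9, Section 5] each time the residual gains a decimal digit. In the tests reported there, each of the first three digits takes between 4 and 18 iterations. This suggests linear convergence at a moderate rate, but no rate is proved.

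Our purpose is to determine how much restarts can gain. Let $\mathcal N$ be the largest number of iterations that the restarted method can spend on one digit, over all digits and all initial guesses. In the parameter range of [9] we prove the following.

- For monotone couplings that are Lipschitz in the measure, $\mathcal N\le e^{C/\varepsilon}$ (Theorem 3.1). Thus restarts do give linear convergence.
- For a fixed game with an odd convolution coupling, $\varepsilon\log\mathcal N\to\pi/4$. Moreover, let $s<\pi/4$. From the initial guess used in [9], and with *any* restart times, reaching a small residual $\delta$ takes at least
$$c\min\Big\{\frac1{\varepsilon\delta},\ e^{s/\varepsilon}\log\frac1\delta\Big\}$$
iterations (Theorem 4.1). For $\delta\ge e^{-s/\varepsilon}$, restarts therefore save at most a power of $\varepsilon$.
- For a potential game with the quartic costs and the Gaussian terminal coupling of [9, Example 1], $\mathcal N=2^{(1+o(1))\lambda}$ with $\lambda\asymp1/\varepsilon$, provided that $(\Delta x/\Delta t)\log(1/\varepsilon)\to0$ (Theorem 4.2). Here the lower bound uses a specially chosen initial guess and an exponentially small tolerance.

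In both examples all players start from one point. We prove no lower bound for absolutely continuous initial distributions, such as those in the tests of [9].

Rates are known for several other forms of fictitious play: in continuous time [15], with adaptive weights in potential MFGs [14], with constant weights [17], and for regularized monotone variational inequalities [6]. The lower bounds for fictitious play in [1, 2, 7] concern exact best responses in games with finitely many players, without restarts. We know of no earlier analysis of the restarted method.

Three ideas below are borrowed. The Lyapunov function of Section 3 adapts that of Hofbauer and Sandholm [11]. The convexity argument of Lemma 4.2 is related to the divergence of multiplicative weights in zero-sum games [4]. It is also known that large initial steps produce exponential transients in gradient methods [3, 16]. Such a transient alone does not give our lower bounds, because best responses saturate and, in a potential game, the amplified mode later decays very fast. In the first example we control the nonlinear iteration globally. In the second we show that the transient excites, at second order, modes that decay only like $1/n$.

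Section 2 recalls the finite game and collects its basic estimates. Section 3 contains the upper bounds, and Section 4 the two examples.

## 2. Preliminaries

On a finite set, $\|\cdot\|_1$ denotes the $\ell^1$ norm and $\mathrm{KL}$ the relative entropy. Pinsker's inequality reads $\|P-Q\|_1^2\le2\,\mathrm{KL}(P|Q)$.

In [9], a typical player has dynamics $\dot\gamma=A(t,\gamma)+B(t)\alpha$ on $[0,T]$, initial law $m_0^*$, running cost $\ell_0(t,a,x)+f(t,x,\mu)$ and terminal cost $g(x,\mu)$. The steps are $\Delta t=T/N$ and $\Delta x=1/N_s$, and $t_k=k\Delta t$. We make the following assumptions.

**(A1)** The data satisfy hypotheses (H1)–(H4) of [9]. These comprise growth and regularity conditions of order $p>1$ on the costs, Lipschitz and rank conditions on the dynamics, compactness of $\operatorname{supp}m_0^*$, and Lasry–Lions monotonicity of $f(t,\cdot,\cdot)$ and $g$.

**(A2)** The functions $f$ and $g$ are Lipschitz in $\mu$ for the 1-Wasserstein distance, uniformly for $t\in[0,T]$ and $x$ in bounded sets.

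**(A3)** As in [9, Theorem 4.2], the parameters run through a sequence along which
$$N\to\infty,\qquad N/N_s\to0,\qquad \varepsilon N\log N_s\to0 .$$

Limits are taken along this sequence, and all statements are meant for its sufficiently late terms. In particular, $N+1\le1/\varepsilon$. Positive constants $c,C$ do not depend on the parameters, the tolerance or the iteration.

The finite game has finite state spaces $\mathcal S_0,\dots,\mathcal S_N$, contained in a compact set independent of the parameters [9, Lemma 3.1 and its proof]. At $x\in\mathcal S_k$, a player chooses from a finite set the directly controlled coordinates $y$ of the next state. The player pays the corresponding discretization $\ell_k(x,y)$ of $\Delta t\,\ell_0$, and the next state is drawn from a law $\beta_k(x,y,\cdot)$ given by interpolation weights.

Given additional costs $u=(u_k)\in\prod_k\mathbb R^{\mathcal S_k}$, the entropy-penalized value function and optimal policy are determined by $V_N^u=u_N$ and
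$$V^u_k(x)=u_k(x)-\varepsilon\log\sum_y\exp\Big(-\frac{\ell_k(x,y)+\beta_kV^u_{k+1}(x,y)}{\varepsilon}\Big),\tag{2.1}$$
$$\varepsilon\log p^u_k(x,y)=V^u_k(x)-u_k(x)-\ell_k(x,y)-\beta_kV^u_{k+1}(x,y).\tag{2.2}$$
Here $\beta_kV(x,y)$ is the integral of $V$ against $\beta_k(x,y,\cdot)$. Let $P^u$ be the law of the resulting Markov chain, started from the discretization of $m_0^*$, and let $W(u)$ be the initial mean of $V^u_0$. All the laws $P^u$ have the same support. We write $\mathsf m(Q)$ for the family of time marginals of a signed measure $Q$ on paths.

Let $\mathcal M=\prod_k\mathcal P(\mathcal S_k)$. For $M\in\mathcal M$, set $F(M)_k=\Delta t\,f(t_k,\cdot,M_k)$ for $k<N$ and $F(M)_N=g(\cdot,M_N)$. The best response is $\mathbf{br}(M)=\mathsf m(P^{F(M)})$.

**Problem 2.1.** Find a fixed point of $\mathbf{br}$ in $\mathcal M$.

Under (A1), this problem has a unique solution $M^*$ [9, Theorem 4.1]. We set $P^*=P^{F(M^*)}$ and use the dual norms
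$$\|M\|=\max_k\|M_k\|_1,\qquad\|u\|_*=\sum_k\|u_k\|_\infty .$$
By (A1) and (A2), there is $\Lambda\ge1$, independent of the parameters, such that
$$\langle F(M)-F(M'),M-M'\rangle\ge0,\qquad\|F(M)-F(M')\|_*\le\Lambda\|M-M'\|.\tag{2.3}$$
We put $L=\Lambda/\varepsilon$.

**Lemma 2.1.** *Assume (A1)–(A3). For all $u,u'$ and all $M\in\mathcal M$, the following hold.*

(i) *If $Q$ is a convex combination of laws of the form $P^{u''}$, then*
$$\varepsilon\int\log\frac{P^u}{P^{u'}}\,dQ=W(u)-W(u')-\langle u-u',\mathsf m(Q)\rangle .$$

(ii) *With $\Delta=\mathsf m(P^{u'})-\mathsf m(P^u)$,*
$$\|\Delta\|^2\le \mathrm{KL}(P^u|P^{u'})+\mathrm{KL}(P^{u'}|P^u)=\varepsilon^{-1}\langle u-u',\Delta\rangle\le\varepsilon^{-2}\|u-u'\|_*^2 .$$

(iii) $|\log(P^u/P^{u'})|\le2N\|u-u'\|_*/\varepsilon$.

(iv) $(1+L)^{-1}\|M-M^*\|\le\|\mathbf{br}(M)-M\|\le(1+L)\|M-M^*\|$.

*Proof.* (i) Subtract the identities (2.2) for $u$ and $u'$ and sum along a path. Under any $P^{u''}$, the law of the next state given $(x,y)$ is $\beta_k(x,y,\cdot)$. Hence the terms containing $V^u-V^{u'}$ telescope after integration. Both sides are affine in $Q$.

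(ii) The equality follows from (i) with $Q=P^u$ and $Q=P^{u'}$, and the first inequality from Pinsker's. Together they give $\|\Delta\|\le\|u-u'\|_*/\varepsilon$, and hence the last inequality.

(iii) By (2.1) and backward induction,
$$|(V^u_k-u_k)-(V^{u'}_k-u'_k)|\le\|V^u_{k+1}-V^{u'}_{k+1}\|_\infty\le\|u-u'\|_* .$$
Now use (2.2).

(iv) Let $M'=\mathbf{br}(M)$. By (ii), $\|M'-M^*\|\le L\|M-M^*\|$, which gives the upper bound. By (ii) and (2.3),
$$\varepsilon\|M'-M^*\|^2\le\langle F(M)-F(M^*),M^*-M'\rangle\le\langle F(M)-F(M'),M^*-M'\rangle .$$
Thus $\|M'-M^*\|\le L\|M'-M\|$, which gives the lower bound. ∎

## 3. The restarted method and its convergence

Consider the iteration
$$M^{n+1}=(1-h_n)M^n+h_n\,\mathbf{br}(M^n),\qquad n\ge1 .\tag{3.1}$$
A *stage* of fictitious play is a run of (3.1) with $h_n=1/(n+1)$. The residual used in [9] is
$$e(M)=\frac1{N+1}\sum_{k=0}^N\|\mathbf{br}(M)_k-M_k\|_1,$$
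and it satisfies
$$e(M)\le\|\mathbf{br}(M)-M\|\le(N+1)e(M).\tag{3.2}$$

A stage with tolerance $\delta$ returns the first $M^n$ with $e(M^n)\le\delta$, and this $n$ is its *length*. The *restarted method* runs stages with tolerances $10^{-j}$, $j=1,2,\dots$, each starting from the output of the previous one. In [9], three stages are run, and the initial guess has all its marginals equal to the discretized initial law.

We denote by $\mathcal N$ the supremum of the length of the $j$-th stage, over all $j$ and all initial guesses in $\mathcal M$. Since $e\le2$, a stage of the restarted method with tolerance $\delta$ always starts with $e(M^1)\le20\delta$. Also, a guess with $e(M)\le10^{1-j}$ passes unchanged through the first $j-1$ stages.

Along (3.1), we write
$$R_n=\mathbf{br}(M^n)-M^n,\quad r_n=\|R_n\|,\quad d_n=\|M^n-M^*\|,\quad P_n=P^{F(M^n)},\quad\theta_n=\prod_{i<n}(1-h_i).$$

**Lemma 3.1.** *Assume (A1)–(A3) and $0<h_n\le1/2$. There are numbers $D_n\ge0$, with $D_1=0$, such that $r_n^2\le2D_n+2\theta_n^2r_1^2$ and*
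$$D_{n+1}\le(1-h_n)D_n+h_n\Big[\Big(2L^2h_n-\frac18\Big)r_n^2+9L^2\theta_n^2r_1^2\Big].$$

*Proof.* Let $Q_1=P_1$ and $Q_{n+1}=(1-h_n)Q_n+h_nP_n$. Set $D_n=2\,\mathrm{KL}(Q_n|P_n)$ and $y_n=\|Q_n-P_n\|_1$. By induction, $\mathsf m(Q_n)=M^n+\theta_nR_1$, so $\mathsf m(Q_n-P_n)=\theta_nR_1-R_n$. Therefore
$$r_n^2\le2y_n^2+2\theta_n^2r_1^2,\tag{3.3}$$
and the first claim follows from $y_n^2\le D_n$.

Write $h=h_n$. Lemma 2.1(i), with $Q=Q_{n+1}$ and $Q=P_n$, gives
$$D_{n+1}=2\,\mathrm{KL}(Q_{n+1}|P_n)+2\,\mathrm{KL}(P_n|P_{n+1})+\frac{2(1-h)}\varepsilon\langle F(M^{n+1})-F(M^n),\theta_nR_1-R_n\rangle .$$
By Pinsker's inequality and the identity
$$(1-h)\mathrm{KL}(Q_n|P_n)-\mathrm{KL}(Q_{n+1}|P_n)=(1-h)\mathrm{KL}(Q_n|Q_{n+1})+h\,\mathrm{KL}(P_n|Q_{n+1}),$$
the first term is at most $(1-h)D_n-hy_n^2/2$. By Lemma 2.1(ii), the second is at most $2L^2h^2r_n^2$. Since $M^{n+1}-M^n=hR_n$, (2.3) bounds the third by
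$$2Lh\theta_nr_1r_n\le h\big(r_n^2/8+8L^2\theta_n^2r_1^2\big).$$
It remains to eliminate $y_n$ with (3.3). ∎

**Theorem 3.1.** *Assume (A1)–(A3). Then:*

(i) $\mathcal N\le e^{C/\varepsilon}$.

(ii) *From any initial guess, a stage with tolerance $\delta\le1/10$ has length at most $\varepsilon^{-C}\delta^{-1}\log(1/\delta)$.*

*Proof.* (i) In a stage, $\theta_n=1/n$. With $X_n=nD_n$, Lemma 3.1 gives
$$X_{n+1}+\frac18r_n^2\le X_n+\frac{2L^2}nr_n^2+\frac{9L^2}{n^2}r_1^2 .\tag{3.4}$$
Let $Z_n=X_n+\frac18\sum_{i<n}r_i^2+4r_1^2$. Inserting $r_n^2\le2X_n/n+2r_1^2/n^2$ on the right of (3.4), we get $Z_{n+1}\le(1+4L^2/n^2)Z_n$. Euler's product
$$\prod_{n\ge1}\Big(1+\frac{a^2}{n^2}\Big)=\frac{\sinh\pi a}{\pi a}\le e^{\pi a}\qquad(a>0)\tag{3.5}$$
then yields $\sum_nr_n^2\le32e^{2\pi L}r_1^2$. In a stage of the restarted method, $r_1\le20(N+1)\delta$, and $r_n>\delta$ until the stage stops. Its length is thus at most $1+C(N+1)^2e^{2\pi L}$.

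(ii) Sum (3.4), using $r_n\le2$ for $n<32L^2$ and $2L^2/n\le1/16$ otherwise. This gives $\sum r_n^2\le CL^3$. With $K=2NL$, Lemma 2.1(iv) gives $\sum d_n^2\le C_1K^5$ for some $C_1\ge1$.

Let $l_0=\lceil768^2C_1K^{11}\rceil$ and $a=2(C_1K^5l_0)^{1/2}$. Then some integer $l\in[l_0,2l_0]$ satisfies
$$ld_l\le a,\qquad384K^3a\le l.\tag{3.6}$$
For $n\ge l$, consider $Y_n=\sum_{i=l}^{n-1}(P_i/P^*-1)\in L^2(P^*)$. We have
$$\mathsf m(Y_nP^*)=n(M^n-M^*)-l(M^l-M^*),$$
and hence $nd_n\le\|Y_n\|_2+a$. Let $\xi_n=\log(P_n/P^*)$. By Lemma 2.1(iii), $|\xi_n|\le Kd_n$. By Lemma 2.1(i) and (2.3),
$$\int\xi_nY_n\,dP^*=-\varepsilon^{-1}\langle F(M^n)-F(M^*),\mathsf m(Y_nP^*)\rangle\le Kad_n .$$

We claim that
$$\|Y_n\|_2\le B_n:=4Ka\Big(1+\sum_{i=l}^{n-1}\frac1i\Big).$$
This holds for $n=l$. Note that $1\le B_n\le8Ka\sqrt{n/l}$. If the claim holds for $n$, then $d_n\le2B_n/n$, and $Kd_n\le1$ by (3.6). For $|\xi|\le1$ we have $|e^\xi-1-\xi|\le\xi^2$ and $|e^\xi-1|\le2|\xi|$. Since $Y_{n+1}=Y_n+e^{\xi_n}-1$, it follows that
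$$\begin{aligned}\|Y_{n+1}\|_2^2&\le B_n^2+2Kad_n+2K^2d_n^2B_n+4K^2d_n^2\\&\le B_n^2+\frac{B_n}n\Big(4Ka+\frac{24K^2B_n^2}n\Big)\le B_n^2+\frac{8KaB_n}n\le B_{n+1}^2,\end{aligned}$$
where we used (3.6) again. This proves the claim.

Since $K\le C\varepsilon^{-2}$, and $d_n\le2$ for $n<l$, we obtain
$$e(M^n)\le(1+L)d_n\le\varepsilon^{-C}(1+\log n)/n\qquad\text{for all }n\ge1.$$
This implies (ii). ∎

**Remark 3.1.** For comparison, take the constant weight $h=1/(16L^2)$, in the spirit of [6, 17]. Lemma 3.1 gives $D_n\le10L^2\theta_nr_1^2$, and hence $r_n\le10L(1-h)^{(n-1)/2}$. A residual $\delta$ is then reached in $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ iterations. The exponential costs found below are therefore due to the method, not to the games.

The next lemma will give the exact exponents in the examples.

**Lemma 3.2.** (i) *Let $b>0$, $a_n\ge1$, $G_n=\prod_{i<n}a_i$, and suppose that $G=\sup_nG_n<\infty$. Let $x_n\ge0$ satisfy $x_{n+1}\le a_nx_n+bx_n^2/n^2$ whenever $bx_n\le1$. If $8bGx_1\le1$, then $x_n\le2G_nx_1$ for all $n$.*

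(ii) *Assume (A1)–(A3). Let $\Gamma\ge1$, possibly depending on the parameters, be such that every stage with $d_1\le1/\Gamma$ satisfies $\|\mathbf{br}(M^n)-M^*\|\le\Gamma d_1/n$ for all $n$. Then $\mathcal N\le\varepsilon^{-C}\Gamma\log(2\Gamma)$.*

*Proof.* (i) If the bound holds up to $n$, then $x_{n+1}/G_{n+1}\le x_1+4bGx_1^2\sum_ii^{-2}\le2x_1$.

(ii) By (3.2) and Lemma 2.1(iv), a stage of the restarted method has $d_1\le\varepsilon^{-3}\delta$. If $\delta>\varepsilon^3/\Gamma$, apply Theorem 3.1(ii). Otherwise,
$$nd_n\le d_1+\sum_{i<n}\|\mathbf{br}(M^i)-M^*\|\le2\Gamma d_1(1+\log n).$$
Thus $e(M^n)\le\varepsilon^{-5}\Gamma\delta(1+\log n)/n$, and the bound follows. ∎

## 4. Lower bounds

Both examples are one-dimensional, with $T=1$, $\dot\gamma=\alpha$, $m_0^*=\delta_0$, $f=0$ and
$$\ell_0(t,a,x)=\frac{a^4}4+w(x),\qquad g(x,\mu)=g_0(x)+(\kappa\star\mu)(x).$$
We take $\mathcal S_0=\{0\}$, omitting initial grid points that carry no mass. The scheme of [9] restricts controls to $|a|\le C_{\rm b}(1+|x|)$ for a sufficiently large constant $C_{\rm b}$. Our arguments apply to any fixed $C_{\rm b}\ge2$.

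Let $\Omega$ be the set of paths in $\Delta x\,\mathbb Z$ with $\gamma_0=0$ and $|\gamma_{k+1}-\gamma_k|\le C_{\rm b}(1+|\gamma_k|)\Delta t$. Their positions and speeds are uniformly bounded, and by (A3),
$$|\Omega|\le(CN_s)^N=e^{o(1/\varepsilon)}.$$
For each $|x|\le1$, the set $\Omega$ contains a path of constant velocity $x+o(1)$.

From now on, $\mu=M_N^*$. This measure charges every point of $\mathcal S_N$. Set
$$\mathcal C(\gamma)=\sum_{k<N}\Delta t\Big[\frac14\Big(\frac{\gamma_{k+1}-\gamma_k}{\Delta t}\Big)^4+w(\gamma_k)\Big]+g(\gamma_N,\mu).$$
There is no interpolation here, so (2.2) telescopes along each path. This gives $P^*\propto e^{-\mathcal C/\varepsilon}$ on $\Omega$, and
$$\mathbf{br}(M)_N\propto e^{-\kappa\star(M_N-\mu)/\varepsilon}\,\mu .\tag{4.1}$$
Since $P^*$ minimizes $\int\mathcal C\,dP+\varepsilon\sum P\log P$,
$$\int\mathcal C\,dP^*\le\min_\Omega\mathcal C+\varepsilon\log|\Omega|=\min_\Omega\mathcal C+o(1).\tag{4.2}$$

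### 4.1. Example 1

Let
$$w=0,\qquad g_0(x)=U(x)-\frac{x^4}4,\qquad U(x)=\frac{x^2(x^2-1)^2}{1+x^2},\qquad\kappa(x)=\sin\frac{2\pi x}3 .$$
The coupling is monotone because $\kappa$ is odd, and (A1) and (A2) hold with $p=4$.

Let $\phi(x)=(\cos\frac{2\pi x}3,\sin\frac{2\pi x}3)$ and let $J$ be the rotation by $\pi/2$, so that $\kappa(x-y)=\phi(x)\cdot J\phi(y)$. We use the Euclidean norm in $\mathbb R^2$. Denote by $z^*$ and $\Sigma$ the mean and the covariance matrix of $\phi$ under $\mu$.

**Lemma 4.1.** *Under (A3), $z^*\to0$ and $\Sigma\to I/2$.*

*Proof.* By Jensen's inequality, $\mathcal C(\gamma)\ge U(\gamma_N)+\phi(\gamma_N)\cdot Jz^*$. As $z^*\cdot Jz^*=0$, this gives $\int\mathcal C\,dP^*\ge\int U\,d\mu$.

The points $\phi(-1),\phi(0),\phi(1)$ form an equilateral triangle inscribed in the unit circle. Paths with velocities close to $-1,0,1$ therefore give $\min\mathcal C\le-|z^*|/2+o(1)$. By (4.2), $\int U\,d\mu+|z^*|/2\to0$. Every limit point of $\mu$ is thus supported on $\{-1,0,1\}$ and gives $\phi$ mean zero. It is therefore uniform on these three points. ∎

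For $M\in\mathcal M$ and $\zeta\in\mathbb R^2$, define
$$\zeta(M)=-\frac1\varepsilon J\Big(\int\phi\,dM_N-z^*\Big),\qquad H(\zeta)=\log\int e^{(\phi-z^*)\cdot\zeta}\,d\mu .$$
By (4.1), $\int\phi\,d\,\mathbf{br}(M)_N=z^*+\nabla H(\zeta(M))$. An update (3.1) with weight $h$ therefore sends $\zeta$ to
$$\zeta^+=(1-h)\zeta-\frac h\varepsilon J\nabla H(\zeta).\tag{4.3}$$

The function $H$ is convex, $H(0)=0$, $\nabla H(0)=0$ and $|\nabla H|\le2$. Its Hessian is the covariance of $\phi$ under a law whose density with respect to $\mu$ lies in $[e^{-2|\zeta|},e^{2|\zeta|}]$. Hence
$$D^2H\le I,\qquad e^{-2|\zeta|}\Sigma\le D^2H(\zeta)\le e^{2|\zeta|}\Sigma.$$
With $[\zeta]=\min\{|\zeta|,1\}$, it follows that
$$c|\zeta|[\zeta]\le H\le\zeta\cdot\nabla H\le2e^{4|\zeta|}H,\qquad|\nabla H|\le2[\zeta],\qquad|\nabla H-\Sigma\zeta|\le C|\zeta|^2.\tag{4.4}$$
Taking the scalar product of (4.3) with $\nabla H(\zeta)$ and using (4.4), we get
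$$|\zeta^+|\ge c|\zeta|\qquad\text{for }0\le h\le1/2.\tag{4.5}$$

Fix $0<s<\pi/4$ and set $\Theta=e^{s/\varepsilon}$. Constants may now depend on $s$. Since $\frac12\int_0^\infty\log(1+\frac1{4t^2})\,dt=\frac\pi4$, we can choose $t_*>0$ and $0<\eta<1$ with
$$\frac12\int_0^{t_*}\log\Big(1+\frac1{4t^2}\Big)dt+t_*\log(1-\eta)>s.\tag{4.6}$$
By Lemma 4.1 and (4.4), there is a constant $0<\varrho\le1$ such that
$$|\nabla H(\zeta)-\zeta/2|\le\eta|\zeta|/2\qquad\text{for }|\zeta|\le\varrho.\tag{4.7}$$

We measure accuracy by $v(\zeta)=\max\{H(\zeta)^{-1/2},v_0\}$. Using (4.4) and (4.5), we choose the constant $v_0\ge1$ so large that $v(\zeta)=v(\zeta^+)=v_0$ whenever $|\zeta|\ge\varrho$ and $0\le h\le1/2$. Then $c/[\zeta]\le v(\zeta)\le C/[\zeta]$.

**Lemma 4.2.** *Assume (A3). In a stage with $\zeta(M^1)\ne0$, the numbers $v_n=v(\zeta(M^n))$ satisfy*
$$v_n\le\max\big\{v_1,\ C_2\,\varepsilon^2(n-1)\max\{1,v_1/\Theta\}\big\}\qquad\text{for all }n\ge1,$$
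*for some constant $C_2$.*

*Proof.* We first show that, for suitable constants,
$$v(\zeta^+)\le v(\zeta)\qquad\text{if }C_0\varepsilon^2\le h\le1/2,\tag{4.8}$$
$$v(\zeta^+)+C\le(1+h+Ch^2)\,(v(\zeta)+C)\qquad\text{if }0\le h\le C_0\varepsilon^2.\tag{4.9}$$
By the choice of $v_0$, we may assume $0<|\zeta|<\varrho$. The vector $\omega=-\zeta-J\nabla H(\zeta)/\varepsilon$ satisfies $c|\zeta|/\varepsilon\le|\omega|\le3|\zeta|/\varepsilon$. The convex function $\hat H(h)=H(\zeta+h\omega)$ satisfies
$$\hat H'(0)=-\zeta\cdot\nabla H(\zeta)\ge-2|\zeta|^2,\qquad\hat H''\ge c|\zeta|^2/\varepsilon^2\ \text{ on }[0,\varepsilon].$$
Thus $\hat H(C_0\varepsilon^2)\ge\hat H(0)$ for a large constant $C_0$. By convexity the same holds for all larger $h$, which proves (4.8).

Convexity and (4.4) also give $\hat H(h)\ge(1-2he^{4|\zeta|})H(\zeta)$ and $e^{4|\zeta|}\le1+CH(\zeta)^{1/2}$. For $h\le C_0\varepsilon^2$ we deduce
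$$H(\zeta^+)^{-1/2}\le(1+h+Ch^2)H(\zeta)^{-1/2}+Ch,$$
which implies (4.9).

Let $\zeta_n=\zeta(M^n)$, $n_1=\lfloor t_*/\varepsilon\rfloor$ and $n_2=\lfloor1/(C_0\varepsilon^2)\rfloor\ge n_1$. By (4.8), $v_n$ is nonincreasing for $n\le n_2$. If $|\zeta_n|\ge\varrho$ for some $n<n_1$, then $v_{n_1}=v_0$. Otherwise, (4.3) and (4.7) give
$$(n+1)|\zeta_{n+1}|\ge(1-\eta)\Big(1+\frac1{4\varepsilon^2n^2}\Big)^{1/2}n|\zeta_n|\qquad\text{for }n<n_1 .$$
Multiplying these inequalities and comparing the resulting Riemann sum with (4.6), we get $|\zeta_{n_1}|\ge\Theta|\zeta_1|$. In both cases,
$$v_{n_2}\le v_{n_1}\le C\max\{1,v_1/\Theta\}.$$
Finally, (4.9) gives $v_n\le C(n/n_2)v_{n_2}$ for $n>n_2$. ∎

**Theorem 4.1.** *Consider Example 1 and assume (A3).*

(i) *For every $0<s<\pi/4$ there is $c>0$ with the following property. Start from the guess $M_k=\delta_0$, $0\le k\le N$, and run any finite succession of stages of arbitrary lengths, each starting from the last iterate of the previous one. If the final iterate has residual at most $\delta\le c$, then the total number $q$ of updates satisfies*
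$$q\ge c\min\Big\{\frac1{\varepsilon\delta},\ e^{s/\varepsilon}\log\frac1\delta\Big\}.$$

(ii) $\varepsilon\log\mathcal N\to\pi/4$.

*Proof.* (i) By Lemma 4.1, the initial guess has $|\zeta|\ge1$, so its accuracy is $v_0\le\Theta$. By (4.5), $\zeta$ never vanishes. Let $M$ be the final iterate, $v=v(\zeta(M))$ and $x=C_2\varepsilon^2q$.

If $x\le\Theta$, then Lemma 4.2 and induction over the stages give $v\le\max\{v_0,x\}$. Suppose instead that $x>\Theta$. By Lemma 4.2, a stage with $q'$ updates multiplies the maximum of $\Theta$ and the accuracy by at most $\exp(C_2\varepsilon^2q'/\Theta)$. Hence
$$\log v\le\log\Theta+x/\Theta\le(1+\log\Theta)\,x/\Theta\le q/\Theta .$$
Together, the two cases give
$$q\ge\min\{v/(C_2\varepsilon^2),\ \Theta\log v\}\qquad\text{if }v>v_0.\tag{4.10}$$

It remains to bound $v$ from below. With $\zeta=\zeta(M)$, we have
$$\mathsf r:=\Big|\int\phi\,d(\mathbf{br}(M)_N-M_N)\Big|=|\nabla H(\zeta)-\varepsilon J\zeta|\ge\frac{\zeta\cdot\nabla H(\zeta)}{|\zeta|}\ge\frac cv .$$
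The terminal term of the residual gives $e(M)\ge\mathsf r/(N+1)\ge\varepsilon\mathsf r$. Moreover, $M$ and $\mathbf{br}(M)$ are marginals of laws on $\Omega$, whose paths have bounded speed. Thus $\|\mathbf{br}(M)_k-M_k\|_1\ge\mathsf r-C(1-t_k)$, and so $e(M)\ge c\,\mathsf r^2$. Consequently,
$$v\ge c\max\{\varepsilon/\delta,\ \delta^{-1/2}\}.$$
For small $\delta$, (4.10) now gives (i).

(ii) Apply (i) to the first $j$ stages of the restarted method and let $j\to\infty$. This gives $\mathcal N\ge ce^{s/\varepsilon}$, for every $s<\pi/4$.

For the converse, let $|\zeta|_\Sigma^2=\zeta\cdot\Sigma\zeta$ and $\nu=\sqrt{\det\Sigma}/\varepsilon=(1+o(1))/(2\varepsilon)$. Since $J^\top\Sigma J=(\det\Sigma)\Sigma^{-1}$,
$$|n\zeta-\varepsilon^{-1}J\Sigma\zeta|_\Sigma^2=(n^2+\nu^2)|\zeta|_\Sigma^2 .$$
By (4.3) and (4.4), in any stage the numbers $x_n=n|\zeta_n|_\Sigma$ satisfy
$$x_{n+1}\le\Big(1+\frac{\nu^2}{n^2}\Big)^{1/2}x_n+\frac{Cx_n^2}{\varepsilon n^2},\qquad x_1\le\frac{d_1}\varepsilon .$$
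By Lemma 2.1(ii), $\|\mathbf{br}(M^n)-M^*\|\le|\zeta_n|\le2x_n/n$. By (3.5) and Lemma 3.2(i), the hypothesis of Lemma 3.2(ii) holds with $\Gamma=\varepsilon^{-3}e^{\pi\nu/2}$. This proves (ii). ∎

**Remark 4.1.** Fix $t>0$ and let $\delta=e^{-t/\varepsilon}$. By Theorems 3.1(ii) and 4.1, the least number of updates that reaches residual $\delta$ from the above guess, over all choices of restart times, is
$$\exp\big((\min\{t,\pi/4\}+o(1))/\varepsilon\big).$$
The tolerances $10^{-j}$ attain this exponent. For $t\le\pi/4$, so does fictitious play without restarts.

### 4.2. Example 2

Let
$$w(x)=g_0(x)=(x-0.4)^2(x+0.7)^2,\qquad\kappa(x)=\rho_\sigma(x)=\frac{e^{-x^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma},\qquad\sigma=0.07 .$$
These are the costs of [9, Example 1] with $(\zeta_1,\zeta_2,\theta_1,\theta_2)=(1,1,0,1)$, in the notation used there. The game is potential and satisfies (A1) and (A2).

Let $L^2_0(\mu)$ be the space of functions on $\mathcal S_N$ with $\mu$-mean zero. Its scalar product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|_2$. With $\Pi\varphi=\varphi-\int\varphi\,d\mu$, the operator
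$$\mathcal T\varphi=\varepsilon^{-1}\Pi\big(\rho_\sigma\star(\varphi\mu)\big)$$
is self-adjoint and nonnegative on $L_0^2(\mu)$, and $\|\mathcal T\varphi\|_\infty\le C\|\varphi\|_2/\varepsilon$. Let $\lambda$ be its largest eigenvalue and $\psi$ a corresponding unit eigenfunction.

**Lemma 4.3.** *Under (A3), $c\le\varepsilon\lambda\le C$ and $\|\psi\|_\infty\le C$.*

*Proof.* The upper bound on $\lambda$ is immediate. For the lower bound, pass to any subsequence along which $\mu$ converges to some $\mu_\infty$.

Suppose that $\mu_\infty=\delta_{x_0}$. Then $\int\mathcal C\,dP^*\ge\rho_\sigma(0)+o(1)>5$. One of the points $\pm1/2$ is at distance at least $1/2$ from $x_0$, and $w\le0.1$ on $[-1/2,1/2]$. A path of constant velocity ending near that point gives
$$\min\mathcal C\le1/64+0.2+\rho_\sigma(1/2)+o(1)<1,$$
contrary to (4.2).

So $\mu_\infty$ has positive variance. For $\varphi(x)=x-\int y\,d\mu(y)$, the quotient $\varepsilon(\mathcal T\varphi,\varphi)/\|\varphi\|_2^2$ then has a positive limit, because $\rho_\sigma$ has a positive Fourier transform. This proves the lower bound. Finally, $\|\psi\|_\infty=\|\mathcal T\psi\|_\infty/\lambda\le C$. ∎

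We now add the mesh condition
$$\frac{\Delta x}{\Delta t}\log\frac1\varepsilon\to0.\tag{4.11}$$
It follows from (A3) when, for instance, $\Delta x$ and $\varepsilon$ are powers of $\Delta t$.

Let $\mathcal H$ be the sum of the eigenspaces of $\mathcal T$ with eigenvalue at most $\varepsilon$, and let $\chi$ be the orthogonal projection of $\Pi(\psi^2)$ onto $\mathcal H$. The next lemma shows that the square of the fastest mode has a slow component that is not exponentially small.

**Lemma 4.4.** *Under (A3) and (4.11), $\|\chi\|_\infty\le C\varepsilon^{-2}$ and $\|\chi\|_2\ge e^{-o(1/\varepsilon)}$.*

*Proof.* We have $\Pi(\psi^2)-\chi=\mathcal T\vartheta$ for some $\vartheta$ with $\|\vartheta\|_2\le C/\varepsilon$. Hence, on $\mathcal S_N$,
$$\psi=\rho_\sigma\star\omega_1-b_1,\qquad\chi=\psi^2-\rho_\sigma\star\omega_2-b_2,$$
where the $\omega_i$ are signed measures on $\mathcal S_N$, the $b_i$ are constants, and
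$$\|\omega_1\|_1+|b_1|\le C,\qquad\|\omega_2\|_1+|b_2|\le C\varepsilon^{-2}.$$
These formulas extend $\psi$ and $\chi$ to entire functions. Since $|\rho_\sigma(x+\mathrm iy)|\le Ce^{y^2/2\sigma^2}$,
$$|\chi(x+\mathrm iy)|\le C\varepsilon^{-2}e^{y^2/\sigma^2}.\tag{4.12}$$
This proves the first claim.

Let $Y=\sigma\sqrt{24\log(1/\varepsilon)}$, so that $\mathcal S_N\subset[-Y/4,Y/4]$. We bound $\max_{|z|\le Y}|\chi(z)|$ from both sides.

*Lower bound.* For $y\in\mathbb C$,
$$(\rho_\sigma\star\omega_1)(\mathrm iy)=e^{y^2/2\sigma^2}\mathcal E(y),\qquad\mathcal E(y)=\int e^{\mathrm iyx/\sigma^2}\rho_\sigma(x)\,d\omega_1(x),$$
and $|\mathcal E(y)|\le Ce^{C|y|}$. The function $\rho_\sigma\star\omega_1$ has variance $1$ under $\mu$, so its modulus is at least $1$ at some $x_0\in\mathcal S_N$. Thus $|\mathcal E(-\mathrm ix_0)|\ge1$.

Consider the slit disc $\{|y|<2Y\}\setminus[Y/2,Y]$. By scaling, the harmonic measure of the slit is bounded below on $\{|y|\le Y/4\}$ by an absolute positive constant. Since $\log|\mathcal E|$ is subharmonic and at most $CY$ in the disc, some $y\in[Y/2,Y]$ satisfies $|\mathcal E(y)|\ge e^{-CY}=\varepsilon^{o(1)}$. For this $y$ we have $X:=e^{y^2/2\sigma^2}\ge\varepsilon^{-3}$, and so
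$$|\chi(\mathrm iy)|\ge(Xe^{-CY}-C)^2-C\varepsilon^{-2}X\ge2.\tag{4.13}$$

*Upper bound.* Let $\gamma$ be a most likely path under $P^*$. Replacing $\gamma_N$ by any grid point $x$ with $|x-\gamma_{N-1}|\le\Delta t$ gives a path in $\Omega$ and changes $\mathcal C$ by $O(\Delta t)$. At all such points,
$$\mu(x)\ge|\Omega|^{-1}e^{-C\Delta t/\varepsilon}=e^{-o(1/\varepsilon)},\qquad\text{and so}\qquad|\chi(x)|\le e^{o(1/\varepsilon)}\|\chi\|_2 .$$
Let $m=\lceil1000\log(1/\varepsilon)\rceil$. By (A3) and (4.11), $m(\Delta x+\varepsilon^2)=o(\Delta t)$. We can therefore select $m$ of these points at mutual distances at least $\varepsilon^2$.

For $|z|\le Y$, the Lagrange interpolant of $\chi$ at these nodes has modulus at most
$$m(2Y\varepsilon^{-2})^me^{o(1/\varepsilon)}\|\chi\|_2=e^{o(1/\varepsilon)}\|\chi\|_2 .$$
By (4.12) and Hermite's remainder formula on the circle of radius $5Y$, the interpolation error is at most $C2^{-m}\varepsilon^{-602}\le1$. Comparing with (4.13), we obtain $1\le e^{o(1/\varepsilon)}\|\chi\|_2$. ∎

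**Theorem 4.2.** *Consider Example 2 and assume (A3) and (4.11). Then $c/\varepsilon\le\lambda\le C/\varepsilon$ and*
$$\mathcal N=2^{(1+o(1))\lambda}.$$

*Proof.* The bounds on $\lambda$ are Lemma 4.3. In a stage, write $M^n_N=(1+\varphi_n)\mu$. By (4.1),
$$(n+1)\varphi_{n+1}=\Big(I-\frac{\mathcal T}n\Big)n\varphi_n+\mathcal Q(\varphi_n),\qquad\mathcal Q(\varphi)=\frac{e^{-\mathcal T\varphi}}{\int e^{-\mathcal T\varphi}d\mu}-1+\mathcal T\varphi .\tag{4.14}$$
If $\|\mathcal T\varphi\|_\infty\le1$, then, in the supremum norm,
$$\mathcal Q(\varphi)=\tfrac12\Pi\big((\mathcal T\varphi)^2\big)+O(\|\mathcal T\varphi\|_\infty^3).\tag{4.15}$$

The norm of $I-\mathcal T/n$ is at most $a_n=\max\{1,\lambda/n-1\}$. Define $G_n$ and $G$ as in Lemma 3.2, and set
$$p_n=\prod_{i<n}(1-\lambda/i),\qquad n_*=\lfloor\lambda/2\rfloor+1.$$
Then $G_n=|p_n|$ for $n\le n_*$, and by Stirling's formula,
$$G=G_{n_*}=\binom{\lambda-1}{\lfloor\lambda/2\rfloor}=2^{(1+o(1))\lambda}.$$

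*Step 1: the upper bound.* Let $|\varphi|_\sigma^2=\varepsilon(\mathcal T\varphi,\varphi)$. The Cauchy–Schwarz inequality for the positive definite kernel $\rho_\sigma$ gives
$$\|\rho_\sigma\star(\varphi\mu)\|_\infty\le C|\varphi|_\sigma\le C\|\varphi\mu\|_1.$$
The operator $I-\mathcal T/n$ has norm at most $a_n$ for $|\cdot|_\sigma$ as well. By (4.14) and (4.15), $x_n=n|\varphi_n|_\sigma$ satisfies the recursion of Lemma 3.2(i) with $b=C\varepsilon^{-2}$, and $x_1\le Cd_1$. By Lemma 2.1(ii), $\|\mathbf{br}(M^n)-M^*\|\le Cx_n/(\varepsilon n)$. Lemma 3.2(ii) thus applies with $\Gamma=\varepsilon^{-3}G$, and $\mathcal N\le G^{1+o(1)}$.

*Step 2: the initial guess.* Fix $0<\eta<1/2$, and let $\delta=10^{-j}$ be the largest power of ten not exceeding $G^{-1-\eta}$. For $0\le\tau\le\delta$, let $M^1$ be the marginals of the law $(1+\tau\psi(\gamma_N))P^*$. Then $\varphi_1=\tau\psi$ and $d_1\le\tau$. The number $\bar\tau=\tau G\le G^{-\eta}$ is exponentially small in $1/\varepsilon$.

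Lemma 3.2(i), applied to $x_n=n\|\varphi_n\|_2$, gives $n\|\varphi_n\|_2\le2\tau G_n$. The difference $E_n=n\varphi_n-\tau p_n\psi$ satisfies $E_1=0$ and $E_{n+1}=(I-\mathcal T/n)E_n+\mathcal Q(\varphi_n)$. Therefore
$$\|\mathcal Q(\varphi_n)\|_\infty\le C\varepsilon^{-2}\tau^2G_n^2/n^2,\qquad\|E_n\|_2\le C\varepsilon^{-2}\bar\tau\,\tau G_n.\tag{4.16}$$

The terminal residual $\mathbf{br}(M^n)_N-M^n_N$ has density $-(I+\mathcal T)\varphi_n+\mathcal Q(\varphi_n)$ with respect to $\mu$. Testing it against the bounded function $\psi$ and using (4.16), we obtain
$$e(M^n)\ge\frac{c\lambda\tau G_n}{nN}\qquad\text{for }1\le n\le n_*.\tag{4.17}$$
Since $\lambda/N\to\infty$, we have $e(M^1)>2\delta$ for $\tau=\delta$, whereas $e(M^1)=0$ for $\tau=0$. By continuity we may fix $\tau$ with $e(M^1)=2\delta$. Lemma 2.1(iv) then gives $\tau\ge c\varepsilon\delta$, so $\bar\tau=G^{-\eta+o(1)}$.

This guess passes unchanged through the first $j-1$ stages, and the $j$-th stage does not stop at $n=1$. For $2\le n\le n_*$ we have $G_n/n\ge\lambda/3$, because $G_2=\lambda-1$ and $G_n\ge(\lambda-1)(\lambda/2-1)$ for $n\ge3$. By (4.17), $e(M^n)\ge c\delta/(\varepsilon N)>\delta$ for these $n$. So the stage continues beyond $n_*$.

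*Step 3: the slow modes.* Let $n_*<n\le G$. Since $\chi\perp\psi$,
$$n(\varphi_n,\chi)=\sum_{i<n}\big(\mathcal Q(\varphi_i),\Phi_{n,i}\chi\big),\qquad\Phi_{n,i}=\prod_{i<l<n}\Big(I-\frac{\mathcal T}l\Big).$$
By (4.15) and (4.16), in the supremum norm,
$$\mathcal Q(\varphi_i)=\frac{\lambda^2\tau^2p_i^2}{2i^2}\,\Pi(\psi^2)+O\Big(\frac{\bar\tau^3}{\varepsilon^4i^2}\Big).$$
The operator $\Phi_{n,i}$ preserves $\mathcal H$. Its spectrum on $\mathcal H$ lies in $[c,1]$, because $\varepsilon\log n\le\varepsilon\log G\le C$. Thus $\|\Phi_{n,i}\chi\|_2\le\|\chi\|_2$ and
$$\big(\Pi(\psi^2),\Phi_{n,i}\chi\big)=(\chi,\Phi_{n,i}\chi)\ge c\|\chi\|_2^2.$$
All the main terms of the sum are therefore nonnegative. Keeping only the one with $i=n_*$ and using Lemma 4.4, we find
$$n(\varphi_n,\chi)\ge c\bar\tau^2\|\chi\|_2^2-C\varepsilon^{-4}\bar\tau^3\|\chi\|_2\ge G^{-2\eta-o(1)}.$$

Now $(\varphi_n,\chi)\le\|\chi\|_\infty d_n$. Lemma 4.4, Lemma 2.1(iv) and (3.2) thus give $e(M^n)\ge G^{-2\eta-o(1)}/n$. For $n_*<n\le G^{1-2\eta}$, this is at least $G^{-1-o(1)}>\delta$. Hence $\mathcal N\ge G^{1-2\eta}$. Since $\eta$ is arbitrary, the proof is complete. ∎

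## References

[1] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[2] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[3] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems*, 2011.

[4] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *ACM Conference on Economics and Computation*, 2018.

[5] P. Cardaliaguet and S. Hadikhanloo. Learning in mean field games: the fictitious play. *ESAIM Control Optim. Calc. Var.*, 23, 2017.

[6] Z. Chen and E. Mazumdar. Last-iterate convergence for generalized Frank–Wolfe in monotone variational inequalities. In *Advances in Neural Information Processing Systems*, 2024.

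[7] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. In *IEEE Symposium on Foundations of Computer Science*, 2014.

[8] J. Gianatti and F. J. Silva. Approximation of deterministic mean field games with control-affine dynamics. arXiv:2212.09854, 2022.

[9] J. Gianatti, F. J. Silva, and A. Zorkot. Approximation of deterministic mean field games under polynomial growth conditions on the data. arXiv:2305.01445, 2023.

[10] S. Hadikhanloo and F. J. Silva. Finite mean field games: fictitious play and convergence to a first order continuous mean field game. *J. Math. Pures Appl.*, 132, 2019.

[11] J. Hofbauer and W. H. Sandholm. Evolution in games with randomly disturbed payoffs. *J. Econom. Theory*, 132, 2007.

[12] M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.*, 6, 2006.

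[13] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2, 2007.

[14] P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. *Appl. Math. Optim.*, 88, 2023.

[15] S. Perrin, J. Pérolat, M. Laurière, M. Geist, R. Élie, and O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. arXiv:2007.03458, 2020.

[16] J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. In *Advances in Neural Information Processing Systems*, 2023.

[17] J. Yu, X. Cheng, J.-G. Liu, and H. Zhao. Convergence analysis and acceleration of fictitious play for general mean-field games via the best response. Preprint, 2024.
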